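# A dimension threshold for alternating projections in low-rank multilevel Hankel matrix optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of alternating projections (MAP, or Cadzow's method) denoises a $d$-dimensional signal by reducing the rank of a $d$-level Hankel matrix. We study it for windows with more than $r$ points in each direction, where $r$ is the prescribed rank. For $d\le 3$ we prove that, at every Hankel matrix of rank exactly $r$, MAP converges locally at a linear rate and the distance to the rank constraint is an exact penalty for Lipschitz objectives. Neither transversality nor separation of frequencies is needed. Both conclusions fail for $d=4$, already at a quadratic trend of rank six. For $d\ge4$ and complex data, no fixed power rate survives. For every $\eta>0$ there is a polynomial signal, whose rank $r$ depends on $\eta$, to which MAP converges more slowly than $\nu^{-\eta}$ from suitable starting points arbitrarily close to it. This holds for every inner product used to define the projections. If the rank is overestimated, slow convergence appears already for $d=2$: for each odd $r\ge3$, in the Frobenius norm, some trajectories converge to a rank-one matrix at the exact rate $\nu^{-1/(r-1)}$.

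**Keywords** Multilevel Hankel matrix · Alternating projections · Exact penalty · Sublinear convergence · Hilbert scheme

**Mathematics Subject Classification** 14C05 · 47B35 · 65F55 · 90C26

## 1 Introduction

This paper concerns the low-rank multilevel Hankel problem

$$\min\ f(X)\quad\text{s.t.}\quad X\in\mathcal Z:=\mathbb M_r\cap\mathbb H. \tag{1}$$

The field is $\mathbb K=\mathbb R$ or $\mathbb C$. For $k\in\mathbb N^d$ put $[k]:=\{\alpha\in\mathbb Z^d:0\le\alpha\le k\}$. Given $k,\ell\in\mathbb N^d$, the subspace $\mathbb H$ consists of the $d$-level Hankel matrices

$$\mathcal H(x):=(x_{\alpha+\beta})_{\alpha\in[k],\ \beta\in[\ell]},$$

and $\mathbb M_r$ is the set of matrices of this size with rank at most $r\ge1$. Typically $f$ is a weighted distance to the data. Projection and penalty methods handle $\mathbb M_r$ and $\mathbb H$ separately, so their behaviour depends on how the two sets meet. We show that this changes sharply between $d=3$ and $d=4$.

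We first describe the signals behind (1), then review earlier work, and then state our results.

### 1.1 Applications in multidimensional signals

The matrix $\mathcal H(x)$ has low rank when

$$x_\alpha=\sum_{s}P_s(\alpha)\lambda_s^\alpha, \tag{2}$$

where the $P_s$ are polynomials and the frequencies $\lambda_s\in\mathbb C^d$ are distinct. Constant amplitudes give plane waves. Polynomial amplitudes describe trends and limits of colliding frequencies. The model is used in spectral compressed sensing [11]. It is also used in seismic reconstruction, where complex data in four spatial dimensions give $d=4$ [15].

Our results on Hankel matrices use the following condition on the windows.

**Assumption 1** $k_i\ge r$ and $\ell_i\ge r$ for $i=1,\dots,d$.

### 1.2 On alternating projections and distance penalties

Cadzow's method [7] is the iteration

$$X^{\nu+1}=\Pi_{\mathbb H}\big(\Pi_{\mathbb M_r}(X^\nu)\big),\qquad X^0\in\mathbb H. \tag{3}$$

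Local linear convergence of alternating projections is known under transversality [22], intrinsic transversality [12], and nontangential or clean intersection [1,10]. Ordinary transversality is impossible once the codimension of $\mathbb M_r$ exceeds $\dim\mathbb H$, which is the usual situation. For $d=1$, Andersson, Carlsson and Ivert [2] analyse (3) outside a thin exceptional set, and Knirsch, Petz and Plonka [19] treat $r=1$. Noll [24] proves convergence for convex subanalytic structure sets. He also gives a sublinear $2\times2$ example under a different constraint.

Shen, Chen, Qi and Xiu [29] penalize the squared distance to $\mathbb M_r$. For $d=1$, positive weights and a fixed penalty parameter, they obtain linear convergence when $\sigma_r\gg\sigma_{r+1}$ at the limit. Their estimate degenerates as the method approaches (3). They also raise the question of using the unsquared distance as an exact penalty. Exactness for Lipschitz objectives amounts to a Lipschitz error bound, whereas the bounds for general rank-constrained affine sets are of Hölder type [9].

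These results leave open whether linear convergence and exactness hold at *every* signal of the correct rank.

### 1.3 Our approach and main contributions

Under Assumption 1 we prove the following.

(i) If $d\le3$, then at every $\widehat X\in\mathbb H$ of rank exactly $r$, MAP converges locally linearly and the distance penalty is exact for Lipschitz objectives (Theorem 2). Both statements fail for $d=4$ and $r=6$ (Example 1).

(ii) If $d\ge4$ and $\mathbb K=\mathbb C$, then for every $\eta>0$ there are a rank $r$ and a polynomial signal of that rank to which some MAP trajectories converge more slowly than $\nu^{-\eta}$. The same signal works for every inner product, so no fixed reweighting restores a rate (Theorem 3).

(iii) The hypothesis of exact rank in (i) cannot be dropped for $d\ge2$. For odd $r\ge3$ and the Frobenius norm, some trajectories converge to a rank-one matrix at the rate $\nu^{-1/(r-1)}$ (Theorem 4).

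Statements (ii) and (iii) assert that slow trajectories exist. We do not claim that their starting points have positive measure.

For (i), we identify $\mathcal Z$ locally with a vector bundle over the Hilbert scheme of $r$ points. This is a box-window version of the correspondence studied in [6,16], and it lets us apply a classical smoothness theorem. For (ii), we construct a signal at which the rank equations, restricted to a symmetric subspace, reduce to $u^N=0$. A topological argument then produces slow trajectories, even for inner products without that symmetry.

Section 2 characterizes linear convergence geometrically. Sections 3, 4 and 5 prove (i), (ii) and (iii), and Sect. 6 concludes.

## 2 Clean intersection, exact penalty and slow trajectories

This section shows that clean intersection is necessary as well as sufficient for local linear convergence.

### 2.1 Notation

We write $a\asymp b$ if each of $a,b$ is at most a constant multiple of the other. Until Sect. 5, the matrix space carries an arbitrary real inner product, which defines all distances and projections.

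Let $S=\mathbb K[z_1,\dots,z_d]$, and let $V_k$ be the span of the monomials $z^\alpha$ with $\alpha\in[k]$. We identify an array $x$ with the functional $\Lambda(z^\gamma)=x_\gamma$. Its matrix is then the bilinear form $X(p,q)=\Lambda(pq)$ on $V_k\times V_\ell$.

The substitution $p(z)\mapsto p(z+\lambda)$ induces a linear automorphism of the matrix space that preserves $\mathbb H$ and rank. We call it the *shift by $\lambda$*. If no $\lambda_i$ vanishes, it turns a finitely supported array into $P(\alpha)\lambda^\alpha$ for a polynomial $P$.

Fix $\widehat X\in\mathbb H$ of rank exactly $r$, and put

$$g(X):=\tfrac12\operatorname{dist}^2(X,\mathbb M_r),\qquad \tau(X):=\|X-\widehat X\|\qquad(X\in\mathbb H).$$

Near $\widehat X$ the function $g$ is analytic and semialgebraic, and (3) reads $X^{\nu+1}=X^\nu-\nabla g(X^\nu)$. The majorization $g(X')\le\frac12\|X'-\Pi_{\mathbb M_r}(X)\|^2$ gives

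$$g(X-s\nabla g(X))\le g(X)-\tfrac s2\|\nabla g(X)\|^2\quad(0\le s\le1),\qquad \|\nabla g\|^2\le2g. \tag{4}$$

Choose an invertible $r\times r$ submatrix of $\widehat X$, and let $\Phi(X)$ be the corresponding Schur complement. Then $\|\Phi(X)\|\asymp\operatorname{dist}(X,\mathbb M_r)$ near $\widehat X$. Let $\mathcal T\subset\mathbb H$ be the kernel of the derivative of $\Phi|_{\mathbb H}$ at $\widehat X$.

Let $y$ be a maximal list of entries of $\Phi|_{\mathbb H}$ with independent differentials at $\widehat X$. Let $w$ be a $\mathbb K$-linear projection of $X-\widehat X$ onto $\mathcal T$. Then $(y,w)$ are analytic coordinates on $\mathbb H$, and

$$\operatorname{dist}(X,\mathbb M_r)\asymp|y|+|\Psi(w)|,\qquad \Psi(w):=\Phi(0,w)=O(|w|^2). \tag{5}$$

**Definition 1** The intersection is *clean* at $\widehat X$ if $\Psi\equiv0$. Equivalently, $\mathcal Z$ is a manifold near $\widehat X$ whose tangent space at $\widehat X$ is $\mathcal T$.

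We use standard semialgebraic geometry [3], including the following *band property*. Let finitely many semialgebraic subsets of the plane and an irrational $\mu>0$ be given. Then there are rationals $a<\mu<b$, arbitrarily close to $\mu$, such that for small $\delta$ the band

$$\{(\tau,\gamma):0<\tau\le\delta,\ \tau^b\le\gamma\le\tau^a\} \tag{6}$$

is contained in or disjoint from each set. Indeed, near $\tau=0$ the boundaries of the sets are finitely many Puiseux arcs, whose exponents are rational.

### 2.2 A characterization of linear convergence

The next lemma is a retraction argument in the style of Ważewski. Its choice of exponent follows the idea of characteristic exponents in [20]. For topological methods applied to continuous gradient trajectories, see [25].

**Lemma 1** *Let $\mu>2$ be irrational and let $\Omega:=\{X\in\mathbb H\setminus\{\widehat X\}:g(X)\le\tau(X)^\mu\}$. At least one of the following holds.*

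*(A) Arbitrarily close to $\widehat X$ there are starting points for which $X^\nu\to\widehat X$ and $\tau(X^\nu)\ge c\,\nu^{-1/(\mu-2)}$ for all large $\nu$, with $c>0$.*

*(B) For every neighbourhood $\mathcal U$ of $\widehat X$ there is a neighbourhood $\mathcal V$ such that the inclusion $\Omega\cap\mathcal V\to\Omega\cap\mathcal U$ is homotopic to a map into $\mathcal Z\setminus\{\widehat X\}$, by a homotopy that fixes the points of $\mathcal Z$.*

**Proof** *Step 1.* We claim that, near $\widehat X$,

$$\tfrac12\tau^\mu\le g\le\tau^\mu\quad\Longrightarrow\quad\tau\|\nabla g\|\ge2\mu g. \tag{7}$$

Let $\Sigma$ be the part of a small ball around $\widehat X$ where $\tau\|\nabla g\|<2\mu g$. If (7) fails arbitrarily close to $\widehat X$, then the image of $\Sigma$ under $(\tau,g)$ contains a band (6). Choose a semialgebraic section $X(\tau,\gamma)\in\Sigma$ over this band.

For fixed $\tau$, the curve $\gamma\mapsto X(\tau,\gamma)$ lies on the sphere of radius $\tau$. It consists of a uniformly bounded number of $C^1$ arcs with monotone coordinates, so its length is $O(\tau)$. Along it, $|d\log g|\le2\mu\|dX\|/\tau$. Hence $(b-a)\log(1/\tau)=O(1)$ as $\tau\to0$, a contradiction.

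*Step 2.* Let $X\in\Omega$ be close to $\widehat X$, and put $X_s=X-s\nabla g(X)$ for $0\le s\le1$. By (4) and $\mu>2$, we have $\|\nabla g\|=o(\tau)$. Thus $X_s\in\Omega$ if $g\le\tau^\mu/2$. Otherwise (4), (7) and Bernoulli's inequality give

$$g(X_s)\le g\cdot\Big(1-\frac{s\mu\|\nabla g\|}{\tau}\Big)\le(\tau-s\|\nabla g\|)^\mu\le\tau(X_s)^\mu .$$

So in both cases the whole segment stays in $\Omega$.

*Step 3.* The Łojasiewicz gradient inequality gives $\|\nabla g\|\ge c\,g^{1-\theta}$ near $\widehat X$, for some $\theta\in(0,1)$. With (4), it yields

$$g(X^\nu)^\theta-g(X^{\nu+1})^\theta\ge\tfrac{c\theta}{2}\|X^{\nu+1}-X^\nu\|.$$

Trajectories that start near $\widehat X$ therefore stay near it, and their remaining length is $O(g(X^\nu)^\theta)$. The same two inequalities show that $g(X^\nu)\to0$ uniformly. Joining consecutive iterates by segments thus defines a continuous homotopy with time interval $[0,\infty]$. It ends in $\mathcal Z$ and fixes $\mathcal Z$. If no point of $\Omega$ near $\widehat X$ has limit $\widehat X$, then Step 2 gives (B).

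*Step 4.* Otherwise there are trajectories in $\Omega$, starting arbitrarily close to $\widehat X$, with $\tau_\nu:=\tau(X^\nu)\to0$. For large $\nu$, let $j<\nu$ be the last index with $\tau_j\ge2\tau_\nu$. Since $\tau_{j+1}\ge\tau_j/2$, we have $\tau_j\le4\tau_\nu$. By Cauchy–Schwarz and (4),

$$\tau_\nu^2\le\|X^\nu-X^j\|^2\le2\nu\,g(X^j)\le2\nu(4\tau_\nu)^\mu .$$

This gives (A). □

**Theorem 1** *Let $\widehat X\in\mathbb H$ have rank exactly $r$. The following are equivalent.*

*(a) The intersection is clean at $\widehat X$.*

*(b) For some $C$, $\operatorname{dist}(X,\mathcal Z)\le C\operatorname{dist}(X,\mathbb M_r)$ for all $X\in\mathbb H$ near $\widehat X$.*

*(c) Whenever $\widehat X$ is a local minimizer of a locally Lipschitz $f$ on $\mathcal Z$, it is a local minimizer of $f+\rho\operatorname{dist}(\cdot,\mathbb M_r)$ on $\mathbb H$ for all large $\rho$.*

*(d) MAP converges R-linearly from every starting point in $\mathbb H$ near $\widehat X$.*

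*If these fail, then for every $\eta>1/2$ there are starting points arbitrarily close to $\widehat X$ such that $X^\nu\to\widehat X$ and $\|X^\nu-\widehat X\|\ge\nu^{-\eta}$ for all large $\nu$.*

**Proof** If (b) holds, compare $f(X)$ with the value of $f$ at a nearest point of $\mathcal Z$ to obtain (c). Conversely, (c) with $f=-\operatorname{dist}(\cdot,\mathcal Z)$ gives (b). This equivalence does not use the rank of $\widehat X$.

Assume (a). Then (5) gives (b). Moreover $g\asymp|y|^2$, so the Hessian of $g$ in $y$ is positive definite and $\|\nabla g\|^2\ge cg$ near $\widehat X$. By (4), the values $g(X^\nu)$ and the step lengths decay geometrically. This proves (d).

Assume that (a) fails. Choose a unit vector $\xi\in\mathcal T$ at which the lowest-order homogeneous part of $\Psi$ is nonzero. Near $\widehat X$, no point of $\mathcal Z$ has its $w$-coordinate in a certain open cone around $\xi$. The point $(0,t\xi)$ therefore has distance at least $ct$ from $\mathcal Z$ and distance $O(t^2)$ from $\mathbb M_r$. So (b) fails.

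Next take an irrational $\mu\in(2+1/\eta,4)$. By (5), $w\ne0$ on $\Omega$ near $\widehat X$, and $\Omega$ contains the small spheres $\{y=0,\ |w|=\delta\}$. Suppose (B) holds, and compose its homotopy with $w/|w|$. This deforms a homeomorphism of spheres into a map that omits $\xi$, which is impossible. Hence (A) holds. This proves the last assertion and shows that (d) fails. □

**Remark 1** The implication (a)⇒(d) is known [1,10], and (b)⇔(c) is the classical exact penalty principle. What Lemma 1 adds is the converse (d)⇒(a), with no uniformity assumed in the rates.

## 3 Linear convergence up to dimension three

We now compute the local equations of $\mathcal Z$.

A *test ring* is a finite-dimensional commutative local $\mathbb K$-algebra $R$ with residue field $\mathbb K$. We put $S_R=S\otimes R$. An *$R$-point* is a Hankel matrix over $R$ that reduces to $\widehat X$ and satisfies $\Phi=0$. The last condition says that the matrix factors through $R^r$. The $R$-points, for all $R$, determine the complete local ring $\mathbb K[[w]]/(\Psi)$.

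### 3.1 From Hankel matrices to ideals

Write $e_i$ for the unit vectors and $\mathbf 1=(1,\dots,1)$.

**Lemma 2** *Let Assumption 1 hold and let $\widehat X\in\mathbb H$ have rank $r$. After a linear automorphism that preserves $\mathbb H$ and rank, the submatrix of $\widehat X$ indexed by $[k-\mathbf 1]\times[\ell-\mathbf 1]$ has rank $r$.*

**Proof** Suppose that restricting $\widehat X$ to $(z_1-a)V_{k-e_1}\times V_\ell$ lowers its rank. Then its column space contains a nonzero vector $(1,a,\dots,a^{k_1})\otimes c$. Since $k_1\ge r$, any $r+1$ such vectors with distinct $a$ are independent. So this happens for at most $r$ values of $a$. The same holds with rows and columns exchanged. Choose $a\in\mathbb K$ outside both exceptional sets.

The substitution

$$p\mapsto(z_1-a)^{k_1}\,p\big(1/(z_1-a),z_2,\dots,z_d\big)$$

is an automorphism of $V_k$ that takes $V_{k-e_1}$ onto $(z_1-a)V_{k-e_1}$. Together with its analogues on $V_\ell$ and $V_{k+\ell}$, it respects products, and hence it preserves $\mathbb H$.

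After this substitution, deleting the last block row preserves the rank, and so does deleting the last block column. The remaining rows span the row space, so deleting both also preserves the rank. Repeat the argument on the truncated matrix for $z_2,\dots,z_d$. □

The following is a flat extension argument (cf. [21]) carried out over a test ring.

**Proposition 1** *Normalize $\widehat X$ as in Lemma 2. There are an ideal $I\subset S$, with $S/I$ Gorenstein and of dimension $r$ as a vector space, and a functional $\Lambda$ on $S/I$ such that $\widehat X(p,q)=\Lambda(pq)$. The $R$-points correspond bijectively, and naturally in $R$, to the pairs $(I_R,\Lambda_R)$ lifting $(I,\Lambda)$, where $S_R/I_R$ is $R$-free of rank $r$ and $\Lambda_R$ is an $R$-linear functional on it.*

**Proof** Choose sets of monomials $\mathcal B\subset V_{k-\mathbf 1}$ and $\mathcal B'\subset V_{\ell-\mathbf 1}$ that index an invertible $r\times r$ submatrix. Let $X$ be an $R$-point. Since $\Phi(X)=0$, each $p\in V_k\otimes R$ has a unique $\pi p$ in the $R$-span $R\mathcal B$ such that $X(\pi p,\cdot)=X(p,\cdot)$. Define operators on $R\mathcal B$ by $C_iv=\pi(z_iv)$.

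For $p\in V_{k-e_i}$ and $b'\in\mathcal B'$,

$$X(z_ip,b')=X(p,z_ib')=X(\pi p,z_ib')=X(C_i\pi p,b').$$

Hence $\pi(z_ip)=C_i\pi p$. For $b\in\mathcal B$ and $i\ne j$ this gives $C_iC_jb=\pi(z_iz_jb)=C_jC_ib$. Thus the $C_i$ commute, and $\pi p=p(C)\pi1$ on $V_k$.

Let $I_R$ be the kernel of the surjection $S_R\to R\mathcal B$, $p\mapsto p(C)\pi1$. Put $\Lambda_R(p)=X(p(C)\pi1,1)$. For $q\in V_{\ell-e_i}$ we have $X(C_iv,q)=X(v,z_iq)$. By induction on the degree of $q$, it follows that $X(p,q)=\Lambda_R(pq)$ on $V_k\times V_\ell$.

For $R=\mathbb K$ this defines $(I,\Lambda)$. The form $\Lambda(pq)$ on $S/I$ has rank $r$, so it is nondegenerate and $S/I$ is Gorenstein.

Conversely, a pair $(I_R,\Lambda_R)$ defines a Hankel matrix that factors through $S_R/I_R\cong R^r$. The set $\mathcal B$ is a basis of this quotient, and $\pi$ is reduction modulo $I_R$. So the two constructions are mutually inverse. □

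### 3.2 Convergence of MAP and exactness of the penalty

The Hilbert scheme $\mathrm{Hilb}_r(\mathbb A^d)$ parametrizes the ideals of colength $r$ in $S$. We use the following classical theorem: *if $d\le3$, then $\mathrm{Hilb}_r(\mathbb A^d)$ is smooth at every ideal with Gorenstein quotient.* For $d\le2$ see [14]. For $d=3$ it follows from the Pfaffian structure theorem of Buchsbaum and Eisenbud [5]; see [8]. The real case follows from the complex case by extension of scalars.

**Theorem 2** *Let Assumption 1 hold and let $\widehat X\in\mathbb H$ have rank exactly $r$. Statements (a)–(d) of Theorem 1 hold if and only if $\mathrm{Hilb}_r(\mathbb A^d)$ is smooth at the ideal $I$ of Proposition 1. In particular, they always hold when $d\le3$.*

**Proof** Cleanness is unaffected by the automorphism in Lemma 2. Given $I_R$, the functional $\Lambda_R$ is specified freely by its values on $\mathcal B$. By Proposition 1, $\mathbb K[[w]]/(\Psi)$ is therefore a power series ring in $r$ variables over the complete local ring of the Hilbert scheme at $I$. Since $\Psi=O(|w|^2)$, this ring is regular exactly when $\Psi\equiv0$. □

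**Remark 2** For a sum of exactly $r$ distinct exponentials, $I$ is the ideal of $r$ distinct points. This is a smooth point of the Hilbert scheme for every $d$. The threshold thus concerns polynomial amplitudes in (2).

**Example 1** (*A quadratic trend*) Let $d=4$ and $r=6$. Put $\Lambda(z_i^2)=1$ for $i=1,\dots,4$, and let $\Lambda$ vanish on all other monomials. Its matrix has rank six, with an invertible submatrix $G$ on $\mathcal B=\{1,z_1,\dots,z_4,z_1^2\}$.

Let $\Lambda'$ equal $1$ on $z_1^2z_2$ and $z_1z_3z_4$, and $0$ on all other monomials. Kernel polynomials of $\Lambda$ have order at least two, so $\Lambda'$ annihilates their products. This means that $\Lambda'\in\mathcal T$.

If the intersection were clean, there would be a curve $\Lambda_t=\Lambda+t\Lambda'+O(t^2)$ of rank six. Let $G_t$ be its submatrix on $\mathcal B$. For squarefree quadratic monomials $p,q$, the vanishing Schur complement would give

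$$\Lambda_t(pq)=\Lambda_t(p\mathcal B)\,G_t^{-1}\Lambda_t(\mathcal Bq)=t^2\sum_i\Lambda'(pz_i)\Lambda'(qz_i)+O(t^3).$$

The sum is $1$ for $(p,q)=(z_1z_2,z_3z_4)$ and $0$ for $(z_1z_3,z_2z_4)$, although the two products coincide. So (a)–(d) fail. Shifting by $\mathbf 1$, they also fail at the real signal

$$x_\alpha=\sum_{i=1}^4\alpha_i(\alpha_i-1)/2 .$$

The underlying singular point of the Hilbert scheme is classical; see [8].

## 4 Arbitrarily slow convergence from dimension four on

This section proves our main result.

**Theorem 3** *Let $d\ge4$, $\mathbb K=\mathbb C$, $\eta>0$ and $\lambda\in(\mathbb C\setminus\{0\})^d$. There are an integer $r$ and a signal $x_\alpha=P(\alpha)\lambda^\alpha$, with $P$ a polynomial, such that the following holds for all windows satisfying Assumption 1 and every inner product. The matrix $\widehat X=\mathcal H(x)$ has rank exactly $r$, and arbitrarily close to it there are starting points for which*

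$$X^\nu\to\widehat X\qquad\text{and}\qquad\|X^\nu-\widehat X\|\ge\nu^{-\eta}\quad\text{for all large }\nu .$$

Fix $N\ge2$. We encode the equation $u^N=0$ first in a module, then in an ideal, and then in a signal. The first step uses incidence configurations, as in Mnëv's universality theorem; see [30], and [17] for Hilbert schemes of points in higher dimension. The second adapts the correspondence between finite-length modules and space curves [23,26]. The third adapts the construction of Gorenstein quotients in [16,18].

In Sects. 4.1–4.3, $S=\mathbb C[z_1,\dots,z_4]$. A *deformation* of a finitely generated graded $S$-module over a test ring $R$ is an $R$-flat graded $S_R$-module that reduces to it. A deformation of a graded ideal $I$ is a graded ideal $I_R$ that reduces to $I$ and has $R$-flat quotient. We call $u\in R$ *admissible* if $u^N=0$.

### 4.1 The module

**Lemma 3** *There are a grading $\deg z_i=\omega_i$ by distinct primes and nonzero graded $S_R$-modules $M(u)$, for admissible $u\in R$, with the following properties. They are $R$-free of finite rank and compatible with base change. Every deformation of the $S$-module $M:=M(0)$ is isomorphic to $M(u)$ for exactly one admissible $u$.*

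**Proof** In $R^{2N}$ take the unit vectors $e_1,\dots,e_{2N}$, their sum $e$, and

$$p=(1,u,\ u,u^2,\ \dots,\ u^{N-1},u^N),\qquad q=(1,u,\ 1,u,\ \dots,\ 1,u).$$

Take the covectors in the table. Each is declared incident with the vectors shown, and also with every $e_c$ whose index does not appear in it.

| Covector | Range | Incident with |
|---|---|---|
| $e_{2a}^*-e_{2a+1}^*$ | $1\le a<N$ | $e,\ p$ |
| $e_a^*-e_{a+2}^*$ | $1\le a\le2N-2$ | $e,\ q$ |
| $u\,e_{2a-1}^*-e_{2a}^*$ | $1\le a\le N$ | $p,\ q$ |
| $e_{2N}^*$ | | $p$ |

For admissible $u$, each covector annihilates the vectors incident with it.

Conversely, consider any lifting to $R$ of the configuration at $u=0$ that keeps these incidences. Change basis and rescale so that $e_1,\dots,e_{2N},e$ are standard. The covectors in rows 1, 2 and 4 are then determined up to units. Row 2 forces $q$ to have the stated form, up to a unit, for a unique $u$. This determines the covectors in row 3. Rows 1 and 3 then determine $p$ up to a unit, and row 4 gives $u^N=0$. Since $u$ is a ratio of coordinates in a projective frame, it is invariant under changes of basis and rescaling.

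Number the vectors $p_0,\dots,p_n$ and the covectors $f_0,\dots,f_{n'}$. Consider the posets

$$\mathcal P=\{(a,b)\in\{0,\dots,n\}^2:a+b\ge n\},\qquad \mathcal Q=\{(a,b)\in\mathbb N^2:a+b\le n'\}.$$

The first has minimal elements $s_0,\dots,s_n$ and a greatest element $\top$. The second has maximal elements $t_0,\dots,t_{n'}$ and a least element $\bot$. Below, $s$ denotes any nonminimal element of $\mathcal P$ and $t$ any nonmaximal element of $\mathcal Q$.

Place $R^{2N}$ at each $(s,t)$, and place $R$ at each $(s_i,t)$ and each $(s,t_j)$. At $(s_i,t_j)$ place $0$ if $p_i$ and $f_j$ are declared incident, and $R$ otherwise. Between comparable positions use these maps:

- the identity between positions of the same type;
- $p_i$ from $(s_i,t)$ to $(s,t)$;
- $f_j$ from $(s,t)$ to $(s,t_j)$;
- $f_j(p_i)$ into a nonzero $(s_i,t_j)$, and the identity out of it.

The diagram commutes. Since $\mathcal P\times\mathcal Q$ is order-convex in $\mathbb Z^4$, extension by zero gives a $\mathbb Z^4$-graded module $M(u)$.

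Choose rapidly increasing primes $\omega_i$ so that $\alpha\mapsto\omega\cdot\alpha$ is injective on $\{0,\dots,\max(n,n')+1\}^4$. Then every $\omega$-graded deformation of $M$ is $\mathbb Z^4$-graded.

In such a deformation, the maps that lift identities are invertible. Use them to identify every nonzero piece with one of the pieces at $(\top,\bot)$, $(s_i,\bot)$ and $(\top,t_j)$. For $(s,t)$ the identification is $(s,t)\to(\top,t)\leftarrow(\top,\bot)$. By commutativity, all maps are then determined by

$$(s_i,\bot)\to(\top,\bot)\to(\top,t_j).$$

This composite factors through $(s_i,t_j)$, so the declared incidences hold. The first part of the proof now applies. □

### 4.2 The ideal

Let $\mathfrak m=(z_1,\dots,z_4)$. We use standard facts on depth, local cohomology and determinantal ideals [13].

**Lemma 4** *There are a graded prime ideal $I$, with $(S/I)_j\ne0$ for all large $j$, an integer $h$, and graded exact sequences*

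$$0\to E'\to F_0\to M\to0,\qquad0\to E\to F_1\to E'\to0,\qquad0\to L\to E\to I(h)\to0, \tag{8}$$

*in which $F_0,F_1,L$ are free and*

$$\operatorname{Ext}^1(E',S)=\operatorname{Ext}^1(E,S)=0,\qquad\operatorname{Ext}^2(I(h),L)_0=0. \tag{9}$$

**Proof** Take the first two sequences from a free presentation of $M$. Enlarge $F_1$ if necessary so that $E$ has rank $t+1\ge2$. Since $M$ has finite length, $\operatorname{Ext}^i(M,S)$ vanishes for $i<4$ and has finite length for $i=4$. This gives the first part of (9), and it shows that $\operatorname{Ext}^2(E,S)$ has finite length. The module $E$ is locally free off the origin and has depth at least two at $\mathfrak m$.

Put $L=S(-m)^t$ with $m$ large. Then $\operatorname{Ext}^2(E,L)_0=0$, which gives the rest of (9) once the third sequence is constructed.

Let $U$ be the complement of the coordinate axes in $\mathbb C^4$. The weights are pairwise coprime, so there is a $j_1$ such that each point of $U$ has a nonvanishing monomial of every degree $j\ge j_1$. Forms of one fixed degree embed the weighted projective space, and so they separate the orbits of the weighted $\mathbb C^*$-action. Multiplying generators of $E$ by products of these polynomials shows that, for large $m$, the evaluation map

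$$E_m\to E(\zeta)\oplus E(\zeta')$$

is onto whenever $\zeta,\zeta'\in U$ lie in different orbits. Here $E(\zeta)$ is the fibre at $\zeta$.

For $s=(s_1,\dots,s_t)\in E_m^t$, let $Y_s\subset U$ be the scheme defined by the maximal minors of $s$. The scheme of rank-deficient $(t+1)\times t$ matrices is integral of codimension two. By the surjectivity above, so is $\{(\zeta,s):\zeta\in Y_s\}$. Hence a general $Y_s$ is reduced, and is empty or of pure dimension two.

Likewise, the set of triples $(\zeta,\zeta',s)$ with $\zeta,\zeta'\in Y_s$ in different orbits is irreducible. If the geometric generic fibre $Y_s$ had several components, then pairs on the same component and pairs on different components would give distinct components of this set. So a general $Y_s$ is integral or empty.

Fix a general $s$ and view it as an injective map $L\to E$. Off the origin, $\det E=\det F_1\otimes(\det F_0)^{-1}$ is trivial, and regular functions extend across the origin. Thus

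$$v\mapsto s_1\wedge\dots\wedge s_t\wedge v \tag{10}$$

defines a graded map $E/L\to S(h)$ for some $h$. Call its image $I(h)$.

The axes have codimension three, so the Hilbert–Burch theorem applies off the origin. There the map is injective, and $S/I$ is zero or Cohen–Macaulay of pure codimension two. At $\mathfrak m$, the module $E/L$ has depth at least two. Hence the map is injective everywhere, and $\mathfrak m$ is not an associated prime of $S/I$.

By (8), $H^2_{\mathfrak m}(I(h))\cong M\ne0$, so $I\ne S$. All associated points of $S/I$ lie in $U$, where it defines $Y_s$. Therefore $Y_s$ is nonempty, $I$ is prime, and $(S/I)_j\neq0$ for $j\ge j_1$. □

**Lemma 5** *Every deformation $I_R$ of $I$ determines an admissible element $u(I_R)$, naturally in $R$. If $R'\to R$ is a surjection of test rings and $u'\in R'$ is an admissible lift of $u(I_R)$, then $I_R$ lifts to a deformation $I_{R'}$ with $u(I_{R'})=u'$.*

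**Proof** We use two standard facts; see [28] for the flatness criteria.

First, a map of $R$-flat modules whose reduction is injective is itself injective and has flat cokernel.

Second, let $J_R$ deform $J$, let $F$ be graded free, and suppose that $\operatorname{Ext}^{i+1}_S(J,F)_0=0$. Then $\operatorname{Ext}^i_{S_R}(J_R,F\otimes R)_0\to\operatorname{Ext}^i_S(J,F)_0$ is onto. This follows from the long exact sequence, after filtering the maximal ideal of $R$ with quotients $\mathbb C$.

Given $I_R$, the last part of (9) lets us lift the third sequence in (8). This gives a deformation $E_R$ of $E$. The first part of (9) then lets us lift $E\to F_1$, with flat cokernel $E'_R$, and afterwards $E'\to F_0$, with flat cokernel $M_R$.

The lifted sequences give $M_R\cong H^2_{\mathfrak m}(I_R(h))$. Thus $M_R$ depends only on $I_R$, and Lemma 3 defines $u(I_R)$. The sequences consist of flat modules, so they stay exact under base change. This proves naturality.

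For the second assertion, note that $M(u')$ lifts $M_R$. Lift the surjection from $F_0\otimes R$, and then the surjection from $F_1\otimes R$. The successive kernels are flat and lift $E_R'$ and $E_R$. Lift the map $L\otimes R\to E_R$ as well. Its cokernel $J$ is flat and lifts the module $I_R(h)$.

Formula (10) over $R'$ gives a map $J\to S_{R'}(h)$ whose reduction to $\mathbb C$ is injective. Its image is therefore $I_{R'}(h)$ for a deformation $I_{R'}$ of $I$, and $u(I_{R'})=u'$.

Over $R$ this map becomes a degree-zero homomorphism $I_R\to S_R$. The ideal $I_R$ contains a regular sequence of length two, lifted from $I$, so $\operatorname{Hom}(I_R,S_R)=S_R$. The homomorphism is thus multiplication by an element of $R$, which must be a unit. Hence $I_{R'}$ reduces to $I_R$. □

### 4.3 The signal

**Proposition 2** *There are integers $D,r$ and an array supported on $\{\alpha\in\mathbb N^4:\omega\cdot\alpha=D\}$ with the following properties under Assumption 1. Its matrix $\widehat X$ has rank $r$. The subspace $\mathbb L\subset\mathbb H$ of all arrays supported on this set has holomorphic coordinates $(y,u,v)$, centred at $\widehat X$, with $u\in\mathbb C$, $v\in\mathbb C^m$ and $m\ge1$, in which*

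$$\operatorname{dist}(X,\mathbb M_r)\asymp|y|+|u|^N\qquad(X\in\mathbb L\text{ near }\widehat X). \tag{11}$$

**Proof** Put $Q=S/I$ and $q_j=\dim Q_j$, so that $q_j>0$ for $j\ge j_1$. Let $j_0$ bound the degrees of a set of generators of $I$ and of a generating set of their relations. Take $D\ge2j_0+4j_1$.

For a general functional $\Lambda$ on $Q_D$, each pairing $Q_j\times Q_{D-j}\to\mathbb C$ has rank $\min(q_j,q_{D-j})$. Indeed, $Q$ is a domain, so this many general points impose independent conditions on both spaces. The sum of the evaluations at these points attains the stated rank, and maximal rank is an open condition. Fix such a $\Lambda$, and put

$$r:=\sum_{j=0}^D\min(q_j,q_{D-j})\ \ge\ D-2j_1+1\ \ge\ D/2 .$$

Since $\omega_i\ge2$, Assumption 1 puts all monomials of weighted degree at most $D$ in both windows. Apart from zero rows and columns, a matrix in $\mathbb L$ is then the direct sum of its blocks on $S_j\times S_{D-j}$. In particular, the matrix $\widehat X$ of $\Lambda$ has rank $r$.

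For $j\le j_0$, multiplication by a nonzero element of $Q_{D-2j}$ shows that $q_j\le q_{D-j}$. The left kernel of block $j$ of $\widehat X$ is therefore $I_j$.

Now take an $R$-point $\Lambda_R$ in $\mathbb L\otimes R$. The Schur complement of each block vanishes. So for $j\le j_0$, the left kernel $K_j$ is a free direct summand that reduces to $I_j$. These kernels are closed under multiplication by polynomials.

Lift the generators of $I$ into the $K_j$. By Nakayama's lemma, their multiples span each $K_j$ with $j\le j_0$. Since $K_j$ is free, all relations of degree at most $j_0$ lift. By the relation criterion for flatness [28], these $K_j$ generate a deformation $I_R$ of $I$. The functional $\Lambda_R$ annihilates $(I_R)_D$.

Conversely, take a deformation $I_R$ and a lift of $\Lambda$ to $(S_R/I_R)_D$. Block $j$ factors through a free module of rank $\min(q_j,q_{D-j})$, so we obtain an $R$-point. For $j\le j_0$, its kernel $K_j$ contains the summand $(I_R)_j$ of the same rank, and hence equals it. The two constructions are mutually inverse.

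Functionals on free modules always lift. By Lemma 5, the map from $R$-points in $\mathbb L\otimes R$ to admissible elements is therefore formally smooth. Choose coordinates $(y,w)$ and $\Psi$ as in (5), now on $\mathbb L$. A formally smooth map of complete local rings with the same residue field is a power series extension [27, Prop. 2.5]. Thus

$$\mathbb C[[w]]/(\Psi)\cong\mathbb C[[u,v_1,\dots,v_m]]/(u^N).$$

Both ideals lie in the square of the maximal ideal. Hence $(\Psi)=(\tilde u^N)$ for a formal series $\tilde u$ of order one.

Some entry of $\Psi$ is then a unit times $\tilde u^N$. Differentiate it $N-1$ times in a direction in which $d\tilde u\ne0$. The result is a convergent series $u$ that equals a unit times $\tilde u$. By faithful flatness of completion, $(\Psi)=(u^N)$ also holds in the convergent ring. Completing $u$ to coordinates $(u,v)$ gives (11). Finally $m\ge1$, because all multiples of $\widehat X$ lie in $\mathcal Z\cap\mathbb L$. □

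### 4.4 Proof of Theorem 3

Choose $N$ and an irrational $\mu$ with $2+1/\eta<\mu<2N$. Take $\widehat X$ from Proposition 2. If $d>4$, extend the array by zero and give the extra variables weight $D+1$. This changes neither the rank nor (11).

The shift by $\lambda$ turns $\widehat X$ into a signal of the required form. It conjugates MAP for one inner product to MAP for another. So it suffices to exclude alternative (B) of Lemma 1 at $\widehat X$, for an arbitrary inner product.

Let $g_F$ and $\tau_F$ be the Frobenius versions of $g$ and $\tau$. Then $g_F\asymp g$ and $\tau_F\asymp\tau$. For rational $a$ put

$$\Omega_a(\delta)=\{X\in\mathbb H:0<\tau_F\le\delta,\ g_F\le\tau_F^a\},\qquad\mathcal Z(\delta)=\{X\in\mathcal Z:0<\tau_F\le\delta\}.$$

By Hardt's theorem [3], the map $(\tau_F,g_F)$ is trivial over each piece of a finite semialgebraic partition of the plane. Choose $a<\mu<b$ so that the band (6) lies in one piece. Lifting the vertical retraction of the band onto its lower edge shows that $\Omega_b(\delta)$ is a strong deformation retract of $\Omega_a(\delta)$ for small $\delta$.

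By the local conic structure theorem [3], all these sets are products of $(0,\delta]$ with their slices $\{\tau_F=\delta\}$, compatibly with each other and with $\mathbb L$. Therefore, for $0<\delta'\le\delta$, the inclusion

$$(\Omega_b(\delta'),\mathcal Z(\delta'))\to(\Omega_a(\delta),\mathcal Z(\delta)) \tag{12}$$

induces an isomorphism in homology.

Suppose that (B) holds. Near $\widehat X$ we have $\Omega_b(\delta)\subset\Omega\subset\Omega_a(\delta)$. So for small $\delta'$, the map of pairs (12) is homotopic to a map into $\mathcal Z(\delta)$. It follows that, with any coefficients,

$$H_*(\Omega_a(\delta),\mathcal Z(\delta))=0. \tag{13}$$

Let $p$ be a large prime. Let the $p$-th roots of unity $\zeta$ act on arrays by $x_\alpha\mapsto\zeta^{\omega\cdot\alpha-D}x_\alpha$. This multiplies $\mathcal H(x)$ on both sides by unitary diagonal matrices, and it fixes $\widehat X$. Hence it preserves $g_F$ and $\tau_F$. Its fixed subspace is $\mathbb L$.

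The Smith–Floyd inequality [4, Ch. III] states that, for an action of $\mathbb Z/p$ on a compact polyhedral pair, the total mod $p$ Betti number of the fixed pair is at most that of the pair. Apply it to the slices $\{\tau_F=\delta\}$. By (13),

$$H_*(\Omega_a(\delta)\cap\mathbb L,\ \mathcal Z(\delta)\cap\mathbb L;\ \mathbb F_p)=0. \tag{14}$$

By (11), $\mathcal Z\cap\mathbb L=\{y=0,\ u=0\}$ near $\widehat X$. So $v$ maps $\mathcal Z(\delta)\cap\mathbb L$ into $\mathbb C^m\setminus\{0\}$. The small sphere $\{y=0,\ u=0,\ |v|=\epsilon\}$ therefore defines a nonzero class in $H_{2m-1}(\mathcal Z(\delta)\cap\mathbb L;\mathbb F_p)$.

This cycle bounds in the sphere $\{y=0,\ |u|^2+|v|^2=\epsilon^2\}$. By (11) and $a<2N$, that sphere lies in $\Omega_a(\delta)\cap\mathbb L$ for small $\epsilon$. This contradicts (14).

Hence (A) holds. Since $1/(\mu-2)<\eta$, the theorem follows. □

**Remark 3** (*On the singular value gap*) Along these trajectories $\sigma_{r+1}/\sigma_r\to0$. So a gap condition of the kind used in [29] does not give MAP itself any fixed power rate when $d\ge4$. Four variables are essential in (9). In three variables, $\operatorname{Ext}^1(E,S)=\operatorname{Ext}^3(M,S)$ is nonzero, and a deformation of the ideal need not deform the module.

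## 5 Overestimated rank

In practice $r$ is often chosen larger than the true rank. We show that the conclusions of Theorem 2 can then fail in every dimension $d\ge2$. In this section the norm is the Frobenius norm. Let $X_\circ$ be the rank-one matrix of the array that equals $1$ at $\alpha=0$ and $0$ elsewhere.

**Theorem 4** *Let $d\ge2$, let $r\ge3$ be odd, and let Assumption 1 hold.*

*(i) Arbitrarily close to $X_\circ$ there are real starting points for which all projections in (3) are unique and, for some $c_\infty>0$,*
$$\|X^\nu-c_\infty X_\circ\|\asymp\nu^{-1/(r-1)}.$$

*(ii) If $r=3$, statements (b) and (c) of Theorem 1 fail at $X_\circ$ and at the matrix of every single exponential $\lambda^\alpha$ with $\lambda\in\mathbb K^d$.*

**Proof** Extending arrays by zero reduces both parts to $d=2$.

(i) Write $r=2n-1$. Consider real arrays supported on the diagonal, and let $x_j$ be the entry at $(j,j)$. The rows with $\alpha_1-\alpha_2=s$ meet only the columns with $\beta_2-\beta_1=s$. So the matrix is a direct sum of blocks $B_s=(x_{|s|+i+j})_{i,j\ge0}$.

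Put $c=x_0$, $\epsilon=x_1/x_0$ and $\xi_j=x_j-c\epsilon^j$, so that $\xi_0=\xi_1=0$. We work in the region

$$\tfrac12\le c\le2,\qquad0<\epsilon\le\epsilon_0,\qquad|\xi|_\infty\le\kappa\epsilon^n, \tag{15}$$

where $\kappa\ge1$ is chosen first and $\epsilon_0$ is then taken small.

*Step 1: the iteration.* In (15), each block with $|s|<n$ has one singular value of order $\epsilon^{|s|}$. All other singular values are $O(\kappa\epsilon^n)$. Thus $\Pi_{\mathbb M_r}$ replaces these $2n-1$ blocks by their best rank-one approximations and discards the others. The MAP step $x^+=T(x)$ therefore preserves diagonal support.

For $|s|<n$, the matrix $B_s/(c\epsilon^{|s|})$ is within $O(\kappa\epsilon)$ of the matrix with a single $1$ in its upper left corner. At that matrix, the derivative of rank-one truncation keeps the first row and column. Since truncation is homogeneous,

$$DT=\operatorname{diag}(\theta_j)+O(\kappa\epsilon). \tag{16}$$

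Here $\theta_j$ is the fraction of the occurrences of $x_j$ that lie in the first row or column of a block with $|s|<n$. Each $x_j$ with $j\ge2$ has an occurrence with $\alpha,\beta\ge\mathbf 1$. Hence $\theta:=\max_{j\ge2}\theta_j<1$.

Put $G=x-T(x)$ and $G'=(G_j)_{j\ge2}$. When $\xi=0$, all blocks have rank one, so $G=O(\epsilon^n)$. Integrating (16) gives

$$G_j=(1-\theta_j)\xi_j+O(\epsilon^n),$$

with a constant independent of $\kappa$ once $\kappa^2\epsilon_0$ is small. It follows that $\epsilon^+=\epsilon+O(\epsilon^n)$ and $|\xi^+|_\infty\le(\theta\kappa+C)\epsilon^n$. Fix $\kappa$ with $\theta\kappa+C\le\kappa-1$. Then the last inequality in (15) is preserved by $T$.

For fixed $c$ and $\epsilon$, the same estimate shows that $(\xi_j)_{j\ge2}\mapsto(\xi_j-G_j)_{j\ge2}$ maps the cube in (15) into itself. By Brouwer's theorem, we may start at a point with $c=1$, $G'=0$ and $\epsilon$ as small as we wish.

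*Step 2: the residual.* Let $Y=X-\Pi_{\mathbb M_r}(X)$, so that $\|Y\|=O(\epsilon^n)$. The block $B_n$ is discarded, so $|x_n|\le\|Y\|$. The block $B_0$ is within $\|Y\|$ of a rank-one matrix, so $x_0x_n-x_1x_{n-1}=O(\|Y\|)$. Since $x_1x_{n-1}\asymp\epsilon^n$, we obtain $\|Y\|\asymp\epsilon^n$.

Let $m_j$ be the number of occurrences of $x_j$ in $X$. The matrices $Y$ and $X-Y$ have orthogonal row spaces and orthogonal column spaces. Pairing $Y$ with $X$, and then with $\operatorname{diag}(\alpha_1)X+X\operatorname{diag}(\beta_1)$, gives

$$\sum_jm_jG_jx_j=\|Y\|^2,\qquad\sum_jj\,m_jG_jx_j=\sum_{\alpha,\beta}(\alpha_1+\beta_1)Y_{\alpha\beta}^2 . \tag{17}$$

The last sum lies between $\|Y\|^2-G_0^2$ and $C\|Y\|^2$.

*Step 3: the rate.* We show by induction that (15) and $|G'|_\infty\le\epsilon^{2n-1}$ persist. Under these conditions, the terms with $j\ge2$ on the left sides of (17) are $O(\epsilon^{2n+1})$. The second identity gives $G_1=O(\epsilon^{2n-1})$, and the first then gives $G_0=O(\epsilon^{2n})$. Using the second identity again, $G_1$ is positive and $G_1\asymp\epsilon^{2n-1}$. Consequently

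$$\epsilon-\epsilon^+\asymp\epsilon^{2n-1},\qquad|c^+-c|\le C\epsilon\,(\epsilon-\epsilon^+). \tag{18}$$

So $\epsilon$ decreases and stays positive, and the total change in $c$ is $O(\epsilon_0^2)$.

Estimate (16) holds on the segment from $x$ to $x^+$, and $G(x^+)=T(x)-T(x^+)$. Therefore

$$|G'(x^+)|_\infty\le\theta\epsilon^{2n-1}+O(\epsilon^{2n})\le(\epsilon^+)^{2n-1}.$$

This closes the induction. By (18), $\epsilon_\nu\asymp\nu^{-1/(2n-2)}$ and $c_\nu=c_\infty+O(\epsilon_\nu^2)$. Since $2n-2=r-1$, part (i) follows.

(ii) Let $\Lambda(1)=1$ and $\Lambda(z_1z_2)=\epsilon$, with all other entries zero. The distance of its matrix to $\mathbb M_3$ is $O(\epsilon^2)$. If (b) held, there would be a functional $\Lambda'=\Lambda+O(\epsilon^2)$ of rank at most three.

Its submatrix $\Gamma$ on $\mathcal B=\{1,z_1,z_2\}$ is invertible. We have $\|\Gamma^{-1}\|=O(1/\epsilon)$, and the first row of $\Gamma^{-1}$ is $(1,0,0)+O(\epsilon)$. The rank condition gives $\Lambda'(pq)=\Lambda'(p\mathcal B)\Gamma^{-1}\Lambda'(\mathcal Bq)$.

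With $(p,q)=(z_1^2,z_2^2)$ this yields $\Lambda'(z_1^2z_2^2)=O(\epsilon^3)$. With $p=q=z_1z_2$ it yields $\Lambda'(z_1^2z_2^2)=\epsilon^2+O(\epsilon^3)$. This is a contradiction, so (b) and (c) fail at $X_\circ$. The shift by $\lambda$ carries the failure to $\lambda^\alpha$. □

## 6 Conclusion

For windows satisfying Assumption 1 and matrices of rank exactly $r$, local linear convergence of MAP and exactness of the distance penalty are both equivalent to smoothness of a Hilbert scheme at one point. They always hold up to dimension three and can fail from dimension four on. There, for complex data, no power rate is valid for all ranks, whichever inner product is used. With an overestimated rank and the Frobenius norm, such slow convergence occurs already in dimension two.

Three questions remain open here. The first is whether slow trajectories can fill an open set of starting points. The second is whether, for fixed $d\ge2$, the error bound holds with a Hölder exponent independent of $r$; our construction does not decide this, because (11) describes only the subspace $\mathbb L$. The third is how small $r$ can be in Theorem 3 for a given $\eta$.
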